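\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cb}{\mathcal{C}}
\newcommand{\Sk}{\mathcal{S}_\kappa}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\title{A sharp condition number threshold for\\ recursive inverse factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Recursive inverse factorization and its localized variant compute a factorization $S^{-1}=ZZ^*$ of a Hermitian positive definite matrix from a recursive binary partition of the index set. They converge for every partition, but $Z$ depends on the partition. We ask for which matrices no partition can spoil the result. We assume exact arithmetic, recursion down to single entries, and refinement run to convergence. The answer changes at condition number nine.

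Let the eigenvalues of $S$ lie in $[1,\kappa]$, with $\kappa>1$ fixed. For every partition tree of depth $L$, the Lipschitz constant of $S\mapsto Z$ in the Frobenius norm is of order $1$ if $\kappa<9$, of order $L^{1/3}$ if $\kappa=9$, and of order $L^{1/2}$ if $\kappa>9$. We determine it as a function of both $L$ and $\kappa$ up to absolute constants.

Localization has the same threshold. If $\kappa<9$ and $S$ decays exponentially with respect to a distance function with polynomial volume growth, then so does $Z$, with constants independent of the system size and the tree. For every $\kappa>9$ there are banded matrices and trees for which $Z$ does not decay.
\end{abstract}

\section{Introduction}
An inverse factor of a Hermitian positive definite matrix $S$ is a matrix $Z$ with $S^{-1}=ZZ^*$. In electronic structure calculations $S$ is the overlap matrix of a local basis set, and $Z$ transforms to an orthonormal basis. Two properties of this transformation are desirable. It should be localized, so that it has a sparse approximation. It should also change little when $S$ changes little, so that quantities expressed in the orthonormal basis can be compared between nearby geometries.

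The inverse square root and the inverse Cholesky factor have both properties. They inherit exponential decay from $S$ whenever the condition number is bounded~\cite{BBR}; see also~\cite{Jaffard,KSW}. On the set $S\succeq I$, their standard derivative formulas~\cite{Higham,Stewart} give Lipschitz constants of at most $1/2$ and $1/\sqrt2$ in the Frobenius norm.

Recursive inverse factorization, introduced by Rubensson, Bock, Holmstr\"om, and Niklasson~\cite{RBHN}, produces a third factor. The index set is cut in two, inverse factors $Z'$ and $Z''$ of the two principal submatrices are computed recursively, and iterative refinement~\cite{Niklasson} is started from $\diag(Z',Z'')$. Rubensson, Artemov, Kruchinina, and Rudberg~\cite{RAKR} gave a mathematically equivalent version that operates only near the cuts, and a parallel implementation followed in~\cite{ARR}. The refinement converges for every cut. It is proved in~\cite{RAKR} that one level of the recursion preserves exponential decay. For the full recursion, where the number of levels grows with the system size, decay was observed there numerically and a proof was left open.

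In the present work we ask when the freedom to choose any partition extends from the convergence of the method to the quality of its result. We find a sharp threshold at condition number nine. Let $\Sk$ be the set of Hermitian matrices with $I\preceq S\preceq\kappa I$, where $\kappa>1$, and put
\begin{equation}\label{eq:Phi}
 \mu=1-\frac9\kappa,\qquad
 \Phi(L,\kappa)=
 \begin{cases}
  \min\big(|\mu|^{-1},\,L^{1/3}\big), & \kappa\le 9,\\
  \max\big(\sqrt{\mu L},\,L^{1/3}\big), & \kappa\ge 9,
 \end{cases}
\end{equation}
with $0^{-1}=\infty$. We show that for every partition tree of depth $L$, the Frobenius norm Lipschitz constant of the recursive factor on $\Sk$ equals $\Phi(L,\kappa)$ up to absolute constants. For $\kappa<9$ we also show that exponential decay is preserved by the full recursion on every tree, under the volume growth assumption used in~\cite{RAKR}. For every $\kappa>9$ this fails, even for banded matrices. We are not aware of earlier perturbation bounds for this factor.

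In Section~\ref{sec:factor} we define the factor and express it through Householder reflections, which shows where the number nine comes from. In Section~\ref{sec:loc} we consider localization. In Section~\ref{sec:sens} we state the sensitivity theorem and prove its upper bound. In Section~\ref{sec:toep} we construct the examples that make both results sharp. Concluding remarks are given in Section~\ref{sec:concl}.

\section{The recursive inverse factor}\label{sec:factor}
A \emph{partition tree} $\T$ has root $\{1,\dots,n\}$, $n\ge2$, and singletons as leaves. Every other node is the disjoint union of its two nonempty children. The \emph{depth} is the largest number of edges between the root and a leaf.

Iterative refinement of any order, started from $Q=\diag(Z',Z'')$, converges to
\begin{equation}\label{eq:glue}
 Q(Q^*SQ)^{-1/2},
\end{equation}
see~\cite[Sections 2--4]{RAKR}. We define $Z_\T(S)$ by assigning $S_{ii}^{-1/2}$ to the leaf $\{i\}$ and applying \eqref{eq:glue} to the principal submatrix of $S$ at every other node. If $S=F^*F$, then $F$ times \eqref{eq:glue} is the unitary polar factor of $FQ$.

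\subsection{Householder representation}
Fix an index $j$ and let $\{j\}=I_0\subset I_1\subset\dots\subset I_r$ be the nodes that contain it. Partition all matrices into blocks according to $J_0=I_0$ and $J_k=I_k\setminus I_{k-1}$, in this order. A subscript $(k)$ denotes the principal submatrix on $I_k$. Let $D=\diag(D_k)$ be the block diagonal part of $S$, and write
\[
 D^{-1/2}SD^{-1/2}=F^*F,
\]
where $F$ is block upper triangular with Hermitian positive definite diagonal blocks $F_k$. Note that $F_k\preceq I$. Define
\begin{equation}\label{eq:Y}
 Y=F+\Lambda,\qquad \Lambda=\diag(\Lambda_k),\qquad \Lambda_k=I+(2I+2F_k)^{1/2}.
\end{equation}
Let $Y_k$ be block column $k$ of $Y$ and let $H_k=I-2Y_k(Y_k^*Y_k)^{-1}Y_k^*$. Let $K$ be the block lower triangular matrix with diagonal blocks $\frac12Y_k^*Y_k$ and with blocks $Y_k^*Y_i$, $i<k$, below the diagonal. Then $K+K^*=Y^*Y$ and
\begin{equation}\label{eq:WY}
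 H_r\cdots H_0=I-YK^{-1}Y^*.
\end{equation}
This is the UT form of a product of reflections~\cite{Joffrain,Puglisi}, and it holds for rectangular $Y$ as well. To check it, apply the reflections in turn to a vector $x$. Reflection $k$ subtracts a vector $Y_kz_k$, where $\frac12Y_k^*Y_kz_k=Y_k^*(x-\sum_{i<k}Y_iz_i)$. That is, $Kz=Y^*x$.

\begin{theorem}\label{thm:house}
With the notation above,
\[
 Z_\T(S)=-D^{-1/2}F^{-1}H_r\cdots H_0\,W,
\]
where $W=\diag(W_k)$ is unitary and $W_k=1$ whenever $J_k$ is a singleton.
\end{theorem}
\begin{proof}
Let $Z_J$ denote the factor assigned to the node $J$, and put $W_k=D_k^{1/2}Z_{J_k}$. Define the unitary matrices $U_k=F_{(k)}D_{(k)}^{1/2}Z_{I_k}W_{(k)}^*$. By the remark after \eqref{eq:glue}, $U_k$ is the polar factor of
\[
 \begin{bmatrix}U_{k-1}&V\\0&F_k\end{bmatrix}
 =\begin{bmatrix}I&V\\0&F_k\end{bmatrix}\begin{bmatrix}U_{k-1}&0\\0&I\end{bmatrix}.
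\]
Here $V$ is the part of $F$ above $F_k$, so $V^*V+F_k^2=I$. Hence $U_k=O\diag(U_{k-1},I)$, where $O$ is the polar factor of the first matrix on the right.

Let $e$ run through an orthonormal eigenbasis of $F_k$, with eigenvalues $\cos2\theta$, $0\le\theta<\pi/4$. Then $Ve=u\sin2\theta$, where the vectors $u$ that belong to $\theta>0$ are orthonormal. On the plane spanned by $u$ and $e$ we have the polar decomposition
\[
 \begin{bmatrix}1&\sin2\theta\\0&\cos2\theta\end{bmatrix}
 =\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}
  \begin{bmatrix}\cos\theta&\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix},
\]
and $O$ is the identity on the orthogonal complement of these planes. Moreover,
\begin{equation}\label{eq:angle}
 Y_ke=2\cos\theta\,\big(u\sin\theta+e(1+\cos\theta)\big).
\end{equation}
The reflection in this vector has rows $(\cos\theta,-\sin\theta)$ and $(-\sin\theta,-\cos\theta)$ on the same plane. If $\theta=0$, it just changes the sign of $e$. Thus $O=H_k\diag(I,-I)$ on $I_k$, and $U_k=H_k\diag(U_{k-1},-I)$. Each $H_i$ is the identity outside $I_i$, and $U_0=1=-H_0$ on $I_0$. Induction gives $U_r=-H_r\cdots H_0$.
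\end{proof}

When each block is weakly coupled to the preceding ones, $F_k\approx I$ and $Y\approx F+3I$. The representation can then degenerate only if $\|F\|_2^2$ comes close to nine.

\subsection{Combs}\label{sec:comb}
The \emph{comb} $\Cb_n$ is the tree whose nonleaf nodes are $\{1,\dots,l\}$, $l=2,\dots,n$. A reflection is unchanged when its vector is rescaled, so Theorem~\ref{thm:house} with $j=1$ takes the following form.

\begin{corollary}\label{cor:comb}
Let $S=F^*F$ be the Cholesky factorization, let $\rho_l=\|Fe_l\|_2$, and put
\[
 Y=F+\diag(\nu_l),\qquad \nu_l=\rho_l+\sqrt{2\rho_l(\rho_l+F_{ll})}.
\]
Then $Z_{\Cb_n}(S)=-F^{-1}H_n\cdots H_1$, where $H_l$ is the reflection in $Ye_l$.
\end{corollary}

Every tree $\T$ of depth at least $n-1$ contains $\Cb_n$ in the following sense. Take a deepest leaf $j$ and select one index from each of $J_0,\dots,J_{n-1}$. Place an $n\times n$ matrix $S$ on the selected indices and the identity on the others. Since \eqref{eq:glue} respects direct sums and leaves an exact factor unchanged,
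\begin{equation}\label{eq:embed}
 Z_\T(S\oplus I)=Z_{\Cb_n}(S)\oplus I.
\end{equation}

\section{Localization}\label{sec:loc}
Let $d$ be a pseudometric on the index set such that
\begin{equation}\label{eq:growth}
 |\{j:d(i,j)<R\}|\le\gamma R^\beta\qquad\text{for all $i$ and all $R\ge1$}.
\end{equation}
A matrix $X$ has \emph{exponential decay with constants} $c,\alpha>0$ if $|X_{ij}|\le ce^{-\alpha d(i,j)}$ for all $i,j$.

\begin{theorem}\label{thm:decay}
Assume \eqref{eq:growth}. Let $\kappa<9$ and let $S\in\Sk$ have exponential decay with constants $c,\alpha$. Then, for every partition tree $\T$, the factor $Z_\T(S)$ has exponential decay with constants that depend only on $c,\alpha,\gamma,\beta$, and $\kappa$.
\end{theorem}

\begin{theorem}\label{thm:nodecay}
For every $\kappa>9$ there are an integer $m$ and a number $\eta>0$ with the following property. For each $n>m$ there is an $n\times n$ matrix $S\in\Sk$ such that $S_{ij}=0$ for $|i-j|>m$ and
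\[
 \max_{j\le m}\big|[Z_{\Cb_n}(S)]_{nj}\big|\ge\eta .
\]
\end{theorem}

The assumptions of Theorem~\ref{thm:decay} pass to principal submatrices. Hence the starting guesses at all nodes decay with the same constants. This is the hypothesis under which \cite[Section 5.3]{RAKR} shows that the corrections decay away from the cut. The lattice benchmarks of~\cite{RAKR} have condition numbers below $3$ and are covered after scaling.

The matrices in Theorem~\ref{thm:nodecay} decay exponentially, uniformly in $n$, with respect to $d(i,j)=|i-j|$. Balancing the tree does not by itself restore decay of the factor. By \eqref{eq:embed}, there are balanced trees that give an entry of size at least $\eta$ at distance about $\log_2n$. Theorem~\ref{thm:nodecay} is proved in Section~\ref{sec:banded}.

The next lemma is standard~\cite{BBR,Jaffard}. We include the proof by exponential weights~\cite{CT} to make the dependence of the constants clear.

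\begin{lemma}\label{lem:calc}
Assume \eqref{eq:growth}, and let $X$ and $X'$ have exponential decay with constants $c,\alpha$. Then $XX'$ has exponential decay. So does $X^{-1}$ if $\|X^{-1}\|_2\le M$, and so do $X^{\pm1/2}$ if in addition $X$ is Hermitian positive definite. The constants depend only on $c,\alpha,\gamma,\beta$, and $M$.
\end{lemma}
\begin{proof}
Fix $j$ and $0<\sigma\le\alpha/2$. For a matrix $V$ let $V_\sigma=\Delta V\Delta^{-1}$, where $\Delta=\diag_i(e^{\sigma d(i,j)})$. Then $|V_{ij}|\le\|V_\sigma\|_2e^{-\sigma d(i,j)}$. Entry $(i,k)$ of $X_\sigma-X$ is at most $c\sigma d(i,k)e^{-\alpha d(i,k)/2}$ in magnitude. Row and column sums and \eqref{eq:growth} give $\|X\|_2\le C$ and $\|X_\sigma-X\|_2\le C\sigma$, with $C=C(c,\alpha,\gamma,\beta)$. This proves the claim for products.

Now choose $\sigma$ so that also $C\sigma\le1/(2M)$. Then $\|X_\sigma^{-1}\|_2\le2M$. In the positive definite case $\|(X_\sigma+t^2I)^{-1}\|_2\le2/(M^{-1}+t^2)$, and we use $X^{-1/2}=\frac2\pi\int_0^\infty(X+t^2I)^{-1}dt$ and $X^{1/2}=XX^{-1/2}$.
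\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Call a matrix localized if it has exponential decay with constants that depend only on $c,\alpha,\gamma,\beta,\kappa$. Fix $j$. By Theorem~\ref{thm:house} and \eqref{eq:WY}, column $j$ of $Z_\T(S)$ is column $j$ of
\begin{equation}\label{eq:column}
 D^{-1/2}F^{-1}(YK^{-1}Y^*-I).
\end{equation}
It suffices to show that this matrix is localized.

By Lemma~\ref{lem:calc}, $D^{-1/2}$ and $\hat S=D^{-1/2}SD^{-1/2}$ are localized. Since $\hat S\succeq\kappa^{-1}I$, so is each $\hat S_{(k)}^{-1}$. The last diagonal block of $\hat S_{(k)}^{-1}$ is $F_k^{-2}\succeq I$, so $F_k$ and $\Lambda_k$ are localized. Block column $k$ of $F^{-1}$ is the last block column of $\hat S_{(k)}^{-1}$ times $F_k$, padded with zeros. Therefore $F^{-1}$, $F=F^{-*}\hat S$, $Y$, and $K$ are localized. The lemma has been applied a fixed number of times to each block, so the number of blocks does not enter.

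It remains to bound $\|K^{-1}\|_2$. The matrix $D_k^{-1/2}F_k^{-2}D_k^{-1/2}$ is a diagonal block of $S_{(k)}^{-1}\preceq I$, so $\|D_k^{-1/2}F_k^{-1}\|_2\le1$. Since $1+\sqrt{2+2x}\ge3x$ on $[0,1]$, we also have $\|F_k\Lambda_k^{-1}\|_2\le1/3$. Hence
\[
 \|F\Lambda^{-1}\|_2=\|S^{1/2}D^{-1/2}\Lambda^{-1}\|_2\le\sqrt\kappa/3<1 .
\]
Now $Y=(I+F\Lambda^{-1})\Lambda$ and $\Lambda\succeq2I$. For a unit vector $x$ this gives
\[
 \|Kx\|_2\ge\re x^*Kx=\tfrac12\|Yx\|_2^2\ge2(1-\sqrt\kappa/3)^2 .
\]
By Lemma~\ref{lem:calc}, $K^{-1}$ and \eqref{eq:column} are localized.
\end{proof}

\section{Sensitivity}\label{sec:sens}
We measure the sensitivity of the factor by
\[
 \chi(\T,\kappa)=\sup_{S\ne S'\in\Sk}\frac{\|Z_\T(S)-Z_\T(S')\|_F}{\|S-S'\|_F}.
\]
The normalization $S\succeq I$ is no restriction, since $Z_\T(tS)=t^{-1/2}Z_\T(S)$. The map $Z_\T$ is smooth, and $\Sk$ is convex and is the closure of its interior. Thus $\chi$ is also the largest norm of the Fr\'echet derivative of $Z_\T$ at a point of $\Sk$, taken over all Hermitian directions.

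\begin{theorem}\label{thm:sens}
There are absolute constants $c_1,c_2>0$ such that, for every $\kappa>1$ and every partition tree $\T$ of depth $L$,
\[
 c_1\Phi(L,\kappa)\le\chi(\T,\kappa)\le c_2\Phi(L,\kappa),
\]
where $\Phi$ is given by \eqref{eq:Phi}.
\end{theorem}

Up to constants, the tree matters only through its depth. For balanced trees the three regimes give $1$, $(\log n)^{1/3}$, and $(\log n)^{1/2}$. When indices are added one at a time they give $1$, $n^{1/3}$, and $n^{1/2}$. The transition takes place for $|\kappa-9|$ of order $L^{-1/3}$. We prove the upper bound here and the lower bound in Section~\ref{sec:lower}.

\subsection{Stages of the recursion}
For $k=0,\dots,L$, partition the index set into the nodes at depth $L-k$ and the leaves of smaller depth. Let $\M_k$ be the matrices that are block diagonal for this partition. Let $\E_k$ be the orthogonal projector onto $\M_k$ for the inner product $\langle X,V\rangle=\operatorname{tr}X^*V$. Thus $\M_0$ consists of the diagonal matrices, $\M_L$ consists of all matrices, and $\E_k(XV)=(\E_kX)V$ for $V\in\M_k$.

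At stage $k\ge1$ we call $X\in\M_k$ \emph{even} if $X\in\M_{k-1}$ and \emph{odd} if $\E_{k-1}X=0$. Each block is cut into at most two pieces. The even and odd matrices are therefore those that commute and anticommute, respectively, with a certain diagonal sign matrix. In particular, parities multiply in the usual way.

Let $S\in\Sk$, and put $S_k=\E_kS$, which also belongs to $\Sk$. Let $Z_k\in\M_k$ collect the factors assigned to the blocks, so that $Z_k^*S_kZ_k=I$ and $Z_L=Z_\T(S)$. The matrix $Z_{k-1}^*S_kZ_{k-1}-I$ is odd. Its spectrum is thus symmetric about zero, and lies in $(-1,1)$. We write it as $\sin2\Theta_k$ with $\Theta_k$ Hermitian and odd and $\|\Theta_k\|_2<\pi/4$, and put
\[
 A_k=\cos\Theta_k,\qquad B_k=\sin\Theta_k,\qquad G_k=A_k+B_k .
\]
Then $A_k$ is even, $B_k$ is odd, $G_k$ is positive definite, and
\begin{equation}\label{eq:stage}
 G_k^2=Z_{k-1}^*S_kZ_{k-1},\qquad Z_k=Z_{k-1}G_k^{-1}.
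\end{equation}

\begin{lemma}\label{lem:deriv}
Let a dot denote the derivative along $S+hE$ at $h=0$, where $E$ is Hermitian. Then
\begin{equation}\label{eq:Zdot}
 \dot Z_L=-Z_L\sum_{k=1}^L\Gamma_k-\tfrac12S^{-1}EZ_L,
\end{equation}
where $\Gamma_k\in\M_k$ is skew-Hermitian and
\begin{equation}\label{eq:sylv}
 G_k\Gamma_k+\Gamma_kG_k=G_kN_k^*-N_kG_k .
\end{equation}
Here $N_k\in\M_k$, the matrix $G_kN_kG_k$ is odd, and $\sum_k\|N_k\|_F^2\le\frac14\|E\|_F^2$.
\end{lemma}
\begin{proof}
Put $X_k=\frac12S_k^{-1}\E_kE$, so that $\dot S_k=X_k^*S_k+S_kX_k$. Define $\Omega_k\in\M_k$ by $\dot Z_k=-Z_k\Omega_k-X_kZ_k$. Differentiating $Z_k^*S_kZ_k=I$ shows that $\Omega_k$ is skew-Hermitian, and $Z_0=S_0^{-1/2}$ gives $\Omega_0=0$. Put
\[
 \Gamma_k=\Omega_k-\Omega_{k-1},\qquad P_k=X_k-X_{k-1},\qquad N_k=Z_k^{-1}P_kZ_k .
\]
Then \eqref{eq:Zdot} holds, and $G_kN_kG_k=Z_{k-1}^*S_kP_kZ_{k-1}$. Differentiating $G_k=Z_k^{-1}Z_{k-1}$ and the first relation in \eqref{eq:stage} gives
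\begin{align*}
 \dot G_k&=[\Omega_{k-1},G_k]+(\Gamma_k+N_k)G_k,\\
 G_k\dot G_k+\dot G_kG_k&=[\Omega_{k-1},G_k^2]+G_k(N_k+N_k^*)G_k,
\end{align*}
where the brackets are commutators. Inserting the first equation in the second gives \eqref{eq:sylv}.

Next, $\E_{k-1}(SP_k)=\E_{k-1}(S_kP_k)=\frac12\E_{k-1}E-S_{k-1}X_{k-1}=0$. This shows that $G_kN_kG_k$ is odd. It also shows that $X_0,P_1,\dots,P_L$ are orthogonal for the inner product $\operatorname{tr}X^*SV$. Since $\|Z_k\|_2\le1$,
\[
 \sum_k\|N_k\|_F^2\le\sum_k\operatorname{tr}P_k^*SP_k\le\operatorname{tr}X_L^*SX_L\le\tfrac14\|E\|_F^2 .\qedhere
\]
\end{proof}

\subsection{An energy identity}
Lemma~\ref{lem:deriv} and the triangle inequality lead to $\chi=O(\sqrt L)$. To improve on this we must limit how often the couplings $B_k$ can act on the same directions.

\begin{lemma}\label{lem:energy}
Let $\|T\|_F=1$ and $T_k=\E_kT$. Then
\[
 \Big(\sum_{k=1}^L\|B_kT_{k-1}\|_F^2\Big)^{1/2}\le88\,\Phi(L,\kappa).
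\]
\end{lemma}
\begin{proof}
Let $\tau_k=T_k-T_{k-1}$, so that $\sum_k\|\tau_k\|_F^2\le1$. Define odd matrices $\eta_k$ and $w_k$ by
\begin{equation}\label{eq:eta}
 2A_k\eta_k+\tau_k=B_k(I+A_k)^{-1}T_{k-1},\qquad w_k=(I+2A_k)\eta_k .
\end{equation}
Put $\xi_k=\sum_{i=1}^kZ_{i-1}\eta_i$ and $u_k=Z_k^{-1}\xi_k+T_k\in\M_k$. By \eqref{eq:stage},
\[
 u_k=(A_k+B_k)(u_{k-1}-T_{k-1}+\eta_k)+T_{k-1}+\tau_k .
\]
From \eqref{eq:eta} and $A_k^2+B_k^2=I$ we have
\begin{equation}\label{eq:BT}
 \begin{aligned}
 B_kT_{k-1}&=(I+A_k)(2A_k\eta_k+\tau_k),\\
 (I-A_k)T_{k-1}&=B_k(2A_k\eta_k+\tau_k).
 \end{aligned}
\end{equation}
The even and odd parts of $u_k$ are therefore
\[
 A_ku_{k-1}+B_k(w_k+\tau_k)\qquad\text{and}\qquad B_ku_{k-1}-A_k(w_k+\tau_k).
\]
Adding their squared norms gives the identity
\begin{equation}\label{eq:energy}
 \|u_k\|_F^2=\|u_{k-1}\|_F^2+\|w_k+\tau_k\|_F^2 .
\end{equation}
Let $p^2=\sum_k\|w_k\|_F^2$ and $q^2=\sum_k\|B_kw_k\|_F^2$. Summing \eqref{eq:energy} gives
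\begin{equation}\label{eq:p1}
 p-1\le\|u_L\|_F\le\sqrt\kappa\,\|\xi_L\|_F+1 .
\end{equation}

We now bound $\xi_L$. The even part of $S_k^{-1}=Z_{k-1}(I+\sin2\Theta_k)^{-1}Z_{k-1}^*$ is $Z_{k-1}(\cos2\Theta_k)^{-2}Z_{k-1}^*$. Its norm is at most one, so $\|Z_{k-1}\eta_k\|_F\le\|(\cos2\Theta_k)\eta_k\|_F$. For $a=\cos\theta$ and $|\theta|<\pi/4$ we have $0<3\cos2\theta\le a(1+2a)$, because $(4a+3)(a-1)\le0$. The matrices $Z_{k-1}\eta_k$ are odd at different stages and hence orthogonal. Thus
\begin{equation}\label{eq:p2}
 \|\xi_L\|_F^2\le\frac19\sum_k\|A_kw_k\|_F^2=\frac{p^2-q^2}{9}.
\end{equation}

For the same values of $a$ we have $1+2a\le2a(1+a)$ and $1+2a\le4a$. Solve \eqref{eq:eta} for $w_k$ and take the inner product with $w_k$. Since $\|T_{k-1}\|_F\le1$, this gives $\|w_k\|_F^2\le\|B_kw_k\|_F+2\|w_k\|_F\|\tau_k\|_F$, and so
\begin{equation}\label{eq:p3}
 p^2\le\sqrt L\,q+2p .
\end{equation}

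Suppose that $p\ge4$. Then \eqref{eq:p1} and \eqref{eq:p2} give $q^2\le p^2-\frac9\kappa(p-2)^2\le\mu p^2+36p$, while \eqref{eq:p3} gives $p^4\le4Lq^2$. Hence
\[
 p^3\le4L(\mu p+36).
\]
If $\mu\le0$, it follows that $p\le36/|\mu|$ and $p^3\le144L$. If $\mu>0$, then $p^2\le8\mu L$ or $p^3\le288L$. In all cases $p\le36\Phi$. This also holds when $p<4$, since $\Phi\ge1/8$. Finally, \eqref{eq:BT} gives $\|B_kT_{k-1}\|_F\le2\|w_k\|_F+2\|\tau_k\|_F$, and $2p+2\le88\Phi$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sens}]
Fix $k$ and work in an orthonormal eigenbasis of $\Theta_k$, with eigenvalues $\theta_i$. The eigenvalues of $G_k$ are $g_i=\cos\theta_i+\sin\theta_i\in(0,\sqrt2)$. For skew-Hermitian $V$, \eqref{eq:sylv} gives
\[
 \langle V,\Gamma_k\rangle=-\re\sum_{i,j}\frac{2g_j}{g_i+g_j}\,\overline{V_{ij}}\,[N_k]_{ij}.
\]
In particular $|\langle V,\Gamma_k\rangle|\le2\|V\|_F\|N_k\|_F$. If $V$ is also even, then $\langle V,G_kN_kG_k\rangle=0$, and we may subtract $g_ig_j$ from the coefficient. By treating $g_i+g_j\ge1$ and $g_i+g_j<1$ separately, we find
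\[
 \Big|\frac{2g_j}{g_i+g_j}-1\Big|=\frac{|g_i-g_j|}{g_i+g_j}\le|g_i-1|+|g_j-1| .
\]
Also, $|g_ig_j-1|$ is at most twice the right-hand side, and $|g_i-1|\le2|\sin\theta_i|$. The modified coefficient is thus at most $6(|\sin\theta_i|+|\sin\theta_j|)$ in magnitude. For even skew-Hermitian $V$ we obtain $|\langle V,\Gamma_k\rangle|\le12\|B_kV\|_F\|N_k\|_F$.

Let $T$ be skew-Hermitian with $\|T\|_F=1$. Since $\Gamma_k\in\M_k$, we have $\langle T,\Gamma_k\rangle=\langle\tau_k,\Gamma_k\rangle+\langle T_{k-1},\Gamma_k\rangle$. Lemmas~\ref{lem:deriv} and~\ref{lem:energy} and the Cauchy--Schwarz inequality give
\[
 \Big|\Big\langle T,\sum_k\Gamma_k\Big\rangle\Big|
 \le\sum_k\|N_k\|_F\big(2\|\tau_k\|_F+12\|B_kT_{k-1}\|_F\big)\le(1+528\Phi)\|E\|_F .
\]
This bounds $\|\sum_k\Gamma_k\|_F$. By \eqref{eq:Zdot}, $\chi\le\frac32+528\Phi\le540\Phi$.
\end{proof}

\section{Toeplitz factors near the threshold}\label{sec:toep}
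We now construct triangular Toeplitz matrices $F$ for which $K$ is nearly singular. The symbol of $F$ will have modulus between $1$ and about $3$, and will take a value close to $-3$. In this section $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{Construction of the symbol}
For $f(z)=\sum_{p\ge0}f_pz^p$ with $f_0>0$ and absolutely summable coefficients, define
\begin{equation}\label{eq:sym}
 \rho^2=\sum_p|f_p|^2,\qquad \nu=\rho+\sqrt{2\rho(\rho+f_0)},\qquad y(z)=f(z)+\nu .
\end{equation}
Let $y_p$ be the coefficients of $y$, and put $r_p=\sum_{q\ge0}\overline{y_{q+p}}\,y_q$.

\begin{lemma}\label{lem:symbol}
For $0<\delta\le1/2$ and $2\le t\le4$ there is such a function $f$ with the following properties.
\begin{enumerate}
\item[(i)] $1\le|f(z)|\le t$ for $|z|\le1$, and $f(1)=-t$.
\item[(ii)] $\sum_p(1+\delta p)^3|f_p|\le C$, and $|f_p|\le C\delta$ for $p\ge1$.
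\item[(iii)] $3\le\nu\le3+23\delta$, and $\nu$ depends continuously on $t$.
\item[(iv)] $\frac12r_0+\sum_{p\ge1}r_p=\frac12(\nu-t)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a smooth function $b\not\equiv0$ with support in $[1,2]$ and $0\le b\le1$. For $M>0$ define $\phi$ on the real line by $\phi(0)=0$ and
\[
 \phi(v)=b\big(-M^{-1}\log v\big),\qquad \phi(-v)=2b\big(-2M^{-1}\log v\big),\qquad v>0 .
\]
Then $\phi$ is smooth with compact support in $(-1,1)\setminus\{0\}$, and
\[
 \int\phi\,\frac{dv}v=0,\qquad
 \int\log(1+\phi)\,\frac{dv}v=M\int\Big(\log(1+b)-\tfrac12\log(1+2b)\Big).
\]
The last integral is positive, and we fix $M$ so that the second expression equals $2\pi^2$. Fix also a smooth even function $\psi$ with $0\le\psi\le1$ and $\psi(0)=1$, whose support lies in $(-1,1)$ and is disjoint from that of $\phi$. For $|\omega|\le\pi$ put
\[
 s(\omega)=1+\phi(v)+(t^2-1)\psi(v),\qquad v=\delta^{-1}\sin(\omega/2).
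\]
Then $1\le s\le t^2=s(0)$, and $s=1$ for $|\omega|\ge\pi\delta$. Let $s_p$ and $a_p$ be the Fourier coefficients of $s$ and $\log s$, and define
\[
 f(z)=\exp\Big(\tfrac12a_0+\sum_{p\ge1}a_pz^p\Big).
\]
Then $|f(e^{i\omega})|^2=s(\omega)$, and the maximum principle gives the bounds in (i).

The Fourier coefficients $g_p$ of a smooth real periodic function $g$ satisfy
\[
 \sum_{p\ge1}\im g_p=-\frac1{4\pi}\,\mathrm{p.v.}\!\int_{-\pi}^\pi g(\omega)\cot(\omega/2)\,d\omega .
\]
Here $\cot(\omega/2)\,d\omega=2\,dv/v$, and the contributions of $\psi$ to $s$ and $\log s$ are even. Hence $\sum_{p\ge1}\im s_p=0$ and $\sum_{p\ge1}\im a_p=-\pi$. The second relation gives $f(1)=-t$.

The numbers $\overline{r_p}$ are the Fourier coefficients of $|y(e^{i\omega})|^2$, so the left-hand side of (iv) has real part $\frac12|y(1)|^2=\frac12(\nu-t)^2$. For $p\ge1$ we have $\overline{r_p}=s_p+\nu f_p$. The imaginary part therefore vanishes, by the first relation and because $f(1)$ is real.

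For $j\le5$, the $j$th derivative of $\log s$ is bounded by $C\delta^{-j}$ and vanishes for $|\omega|\ge\pi\delta$. Integration by parts gives $|a_p|\le C\delta(1+\delta p)^{-5}$, so $\sum_{p\ge0}(1+\delta p)^3|a_p|\le C$. This weighted norm is submultiplicative, which gives the first part of (ii). The second part follows from $pf_p=\sum_{q=1}^pqa_qf_{p-q}$. Finally, $1\le f_0\le\rho$ and $\rho^2=s_0\le1+15\delta$. Thus $3\le\nu\le3\rho\le3+23\delta$. Both $\rho$ and $f_0$ are continuous in $t$.
\end{proof}

Let $F$ be the $n\times n$ upper triangular Toeplitz matrix with entries $F_{il}=f_{l-i}$. Its inverse is the corresponding matrix for $1/f$. Hence
\begin{equation}\label{eq:spec}
 \min_{|z|\le1}|f(z)|^2\,I\preceq F^*F\preceq\max_{|z|\le1}|f(z)|^2\,I .
\end{equation}
For $\kappa>9$ we will use the \emph{critical parameters}
\begin{equation}\label{eq:crit}
 \delta=\mu/50,\qquad t=\nu\in[3,\,3+23\delta].
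\end{equation}
Such a value of $t$ exists by (iii) and the intermediate value theorem. It satisfies $t^2\le9(1+\mu/6)^2<9/(1-\mu)=\kappa$.

\subsection{Lower bound for the sensitivity}\label{sec:lower}
\begin{lemma}\label{lem:lower}
Let $\delta$, $t$, and $\nu$ be as in Lemma~\ref{lem:symbol}. If $t^2\le\kappa$ and $n\delta^2\ge1$, then
\[
 \chi(\Cb_{n+1},\kappa)\ge\frac{c\sqrt{n\delta}}{1+n\delta(\nu-t)^2}.
\]
\end{lemma}
\begin{proof}
Let $F$ be the Toeplitz matrix above, let $Y$ be as in Corollary~\ref{cor:comb}, and let $K$ be formed from $Y$ as in \eqref{eq:WY}. Given $g\ne0$, put $\xi=Kg$. Add an index $0$ at the start of the comb and consider, for real $h$,
\[
 S(h)=F(h)^*F(h),\qquad F(h)=\begin{bmatrix}1&h\xi^*\\0&F\end{bmatrix}.
\]
Then $S(0)\in\Sk$ by \eqref{eq:spec}, and $\|\dot S(0)\|_F=\sqrt2\|\xi\|_2$. By Corollary~\ref{cor:comb}, column $0$ of the factor is $F(h)^{-1}H_n\cdots H_1e_0$. The vectors of these $n$ reflections are the columns of $\left[\begin{smallmatrix}h\xi^*\\Y\end{smallmatrix}\right]+O(h^2)$. By \eqref{eq:WY}, the last $n$ entries of column $0$ are $-hF^{-1}YK^{-1}\xi+O(h^2)$. Since $\|F\|_2\le4$,
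\begin{equation}\label{eq:ratio}
 \chi(\Cb_{n+1},\kappa)\ge\frac{\|Yg\|_2}{4\sqrt2\,\|Kg\|_2}.
\end{equation}

We choose $g_l=\max(0,2l/n-1)$ and use this formula also for $l\le0$. For $l\ge n/2$, (ii) gives $\sum_{p\ge l}|f_p|\le C(n\delta)^{-3}$. The same bound then holds for $|\rho_l-\rho|$, for $|\nu_l-\nu|$, and for the distance in $\ell^2(\mathbb Z)$ between $Ye_l$ and $\sum_{p\ge0}y_pe_{l-p}$. As $g_i=0$ for $i\le n/2$, it follows for all $l\le n$ that
\[
 \Big|(Kg)_l-\tfrac12r_0g_l-\sum_{p\ge1}r_pg_{l-p}\Big|\le Cn(n\delta)^{-3}\le\frac C{n\delta}.
\]
We have $|g_{l-p}-g_l|\le2p/n$, and $\sum_pp|r_p|\le C/\delta$ by (ii). Together with (iv) this gives
\[
 \|Kg\|_2\le C\sqrt n\,\Big((\nu-t)^2+\frac1{n\delta}\Big).
\]

Next, $Y_{ll}\ge4$ for all $l$, and $g_{n-q}\ge1/2$ for $0\le q\le n/4$. For such $q$, the second part of (ii) gives $|(Yg)_{n-q}|\ge2-Cq\delta$. Since $1/\delta\le n$, at least $c/\delta$ entries of $Yg$ have magnitude at least one. Thus $\|Yg\|_2\ge c\delta^{-1/2}$, and the claim follows from \eqref{eq:ratio}.
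\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sens}]
By \eqref{eq:embed}, $\chi(\T,\kappa)\ge\chi(\Cb_{n+1},\kappa)$ for $n\le L$. The choice $S=E=I$ shows that $\chi\ge1/2$, which settles all cases with $\Phi<2$.

Let $\kappa\le9$ and $\Phi\ge2$. Then $|\mu|\le1/2$, so $\kappa\ge6$. Take $t=\sqrt\kappa$, $\delta=1/\Phi$, and $n=\lfloor\Phi^3\rfloor\le L$. Then $n\delta^2\ge\Phi/2\ge1$. Also $3-t=\kappa|\mu|/(3+t)\le2\delta$, so $0\le\nu-t\le25\delta$ and $n\delta(\nu-t)^2\le625$. Lemma~\ref{lem:lower} gives $\chi\ge c\sqrt{n\delta}\ge c\Phi$.

Let $\kappa>9$. By monotonicity, $\chi(\T,\kappa)\ge\chi(\T,9)\ge cL^{1/3}$. Take the parameters \eqref{eq:crit} and $n=L$. If $L\delta^2\ge1$, Lemma~\ref{lem:lower} gives $\chi\ge c\sqrt{\mu L}$. Otherwise $\sqrt{\mu L}<8L^{1/4}$, and the first bound suffices.
\end{proof}

\subsection{Loss of localization}\label{sec:banded}
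At the critical parameters the reflections carry a vector along the entire chain without loss. We truncate the symbol in a way that keeps this property exactly.

\begin{proof}[Proof of Theorem~\ref{thm:nodecay}]
Take the parameters \eqref{eq:crit}, so that $y(1)=0$. The sequence $x_p=\sum_{q\le p}y_q=-\sum_{q>p}y_q$ is absolutely summable by (ii), and $y(z)=(1-z)\sum_px_pz^p$. Let $\lambda=\sum_{p\ge1}\overline{x_p}x_{p-1}$. We have
\[
 \sum_{p\ge1}r_p=\sum_{p\ge1}\overline{y_p}\,x_{p-1}=\lambda-\|x\|_2^2 .
\]
By (iv), $\lambda=\|x\|_2^2-\frac12r_0$. This is positive, because $\|x\|_2\ge y_0>\rho$ and $r_0\le y_0^2+\rho^2$.

For large $m$ let $\tilde\lambda=\sum_{1\le p<m}\overline{x_p}x_{p-1}$ and $\zeta=|\tilde\lambda|/\tilde\lambda$, and put
\[
 \tilde y(z)=(1-\zeta z)\sum_{p<m}x_pz^p .
\]
Then $\tilde y_0=y_0$. As $m\to\infty$ we have $\zeta\to1$, and the coefficients of $\tilde y$ converge in $\ell^1$ to those of $y$. Guided by \eqref{eq:angle}, define $\theta\in[0,\pi)$, $\tilde\rho$, and $\tilde\nu$ by
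\[
 \tan\frac\theta2=\frac1{y_0}\Big(\sum_{p\ge1}|\tilde y_p|^2\Big)^{1/2},\quad
 \tilde\rho=\frac{y_0}{2\cos\theta(1+\cos\theta)},\quad
 \tilde\nu=\tilde\rho(1+2\cos\theta).
\]
Applied to $y$ itself, these formulas return $\frac12\arccos(f_0/\rho)<\pi/4$, $\rho$, and $\nu$. Hence $\tilde f=\tilde y-\tilde\nu$ converges to $f$ uniformly on the closed unit disc. Fix $m$ so large that $\theta<\pi/4$ and $\max|\tilde f|^2<\kappa\min|\tilde f|^2$ on the disc. We have $\tilde f_0=\tilde\rho\cos2\theta>0$ and $\sum_{p\ge1}|\tilde f_p|^2=\tilde\rho^2\sin^22\theta$. Thus \eqref{eq:sym}, applied to $\tilde f$, gives exactly $\tilde\rho$, $\tilde\nu$, and $\tilde y$.

Let $F$ be the $n\times n$ triangular Toeplitz matrix of $\tilde f$, and let $S=F^*F$. Then $S$ has bandwidth at most $m$. For $l>m$, the reflection $H_l$ of Corollary~\ref{cor:comb} has the vector $\sum_p\tilde y_pe_{l-p}$. For $l\ge m$ put
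\[
 v_l=\zeta^{-l}\sum_{p<m}x_pe_{l-p}.
\]
The vectors $v_{l-1}$ and $v_l$ have equal norms, and $v_l^*v_{l-1}=\zeta\tilde\lambda$ is real. Their difference is a nonzero multiple of the vector of $H_l$. Therefore $H_lv_{l-1}=v_l$ for $l>m$.

The vector $a=-H_1\cdots H_mv_m$ is supported on the first $m$ indices, has norm at most $\|x\|_2$, and satisfies $Z_{\Cb_n}(S)a=F^{-1}v_n$. The last entry of $F^{-1}v_n$ has magnitude $y_0/\tilde f_0>1$. Hence
\[
 \max_{j\le m}\big|[Z_{\Cb_n}(S)]_{nj}\big|\ge\frac1{\sqrt m\,\|x\|_2}.
\]
By \eqref{eq:spec}, division of $S$ by $\min|\tilde f|^2$ puts it in $\Sk$. This changes the bound by a factor independent of $n$.
\end{proof}

The examples above are complex, but they have real counterparts. Replace each entry $a+ib$ of $F$ by $\left[\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right]$. The result is again a Cholesky factor. Its reflection vectors $2l-1$ and $2l$ are the real forms of $Ye_l$ and $iYe_l$, and the product of these two reflections is the real form of $H_l$. By Corollary~\ref{cor:comb}, $Z_{\Cb_{2n}}$ maps the real form of $S$ to the real form of $Z_{\Cb_n}(S)$. Theorems~\ref{thm:nodecay} and~\ref{thm:sens} therefore also hold for real symmetric matrices, with other constants.

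\section{Concluding remarks}\label{sec:concl}
The closest earlier results are the convergence and single-level decay theorems of~\cite{RAKR,RBHN}. They need only a bounded condition number, and the threshold appears only when the number of levels grows. A recursion of the same form is used by Ambikasaran, O'Neil, and Singh~\cite{AOS} for hierarchical matrices. There any symmetric factor may be taken at each node, and our results concern the choice of the positive square root. For the Cholesky factor, dependence on the dimension is known in the spectral norm, where it is logarithmic~\cite{EM}.

The projectors $\E_k$ are conditional expectations in the sense of noncommutative martingale theory~\cite{PX}, and Lemma~\ref{lem:energy} is an inequality of Carleson embedding type. Matrix versions of such embeddings generally lose a factor that grows with the dimension~\cite{NPTV}. Controlling the sum by a telescoping quadratic quantity is in the spirit of the Bellman function method from that area. Here the identity \eqref{eq:energy} removes the loss when $\kappa<9$.

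The results above the threshold are worst-case statements. They do not say that a space-dividing partition of a typical overlap matrix performs badly, and the factors in Theorem~\ref{thm:nodecay} are still exact inverse factors. They do show that a decay theorem for $\kappa>9$ needs some further assumption on the tree or on the matrix. We have not settled whether Theorem~\ref{thm:decay} holds at $\kappa=9$, and we have not considered rounding errors or the removal of small entries. For $\kappa<9$, our bounds on decay and sensitivity hold for all trees, so the partition can be chosen on grounds of computational cost alone.

\end{document}
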